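# Descriptor Networks with Small Link Delays: The Best Linear Stability Margin and a Cut Test for Large Control Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider descriptor networks of bounded degree whose data are local, uniformly bounded, stabilizable and detectable. The nodes are grouped into areas, and signals between areas are delayed. We show that the best coprime factor stability margin of linear time-invariant controllers tends, as the delays vanish, to the smaller of the centralized margin and a static margin $b_{\mathcal A}$ set by the network's high-frequency behavior. For areas of bounded diameter, command-sharing laws approach this value with range, order and delay tolerance independent of the network's size. Our main result evaluates $b_{\mathcal A}$. If every ball of a sufficiently large, size-independent radius meets at most three areas, a singular value test on cuts gives $b_{\mathcal A}$ within a factor of $18$, up to a prescribed additive error. Every planar network has such a partition with bounded areas, whereas no constant factor is valid for arbitrary partitions.

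## I. Introduction

### A. Motivation

In a Network Realization Function (NRF) law [2], subcontrollers exchange commands and measurements, but no internal states. Sperilă, Oară, Ciubotaru and Sabău [1] brought such laws to descriptor networks and designed them for the robustness criterion of [3]. Their procedure assumes instantaneous links, and it does not determine the best margin that a distributed law can reach.

For descriptor networks, the assumption on the links matters. Algebraic constraints act instantly, and a loop which does not roll off may be destabilized by arbitrarily small delays [4], [5]. The known results on the near-optimality of local controllers [6]–[8] concern state-space models and do not address this difficulty.

At high frequency, delayed links are of no use, so a decentralized problem remains. The theory of fixed modes [9], [10] decides its solvability through rank conditions on cuts [11], and singular values can be used to measure the distance to a fixed mode [12]. A large distance, however, need not yield a controller with a comparable margin, as Section V-C shows. To our knowledge, no comparison independent of the number of areas was previously available for planar networks.

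### B. Paper structure and contributions

Section II fixes the network class, and Section III-A states the problem. Our contributions are the following:

1. In Section III-B, we find the exact supremum of the margins reachable by linear time-invariant controllers over delayed links.
2. In Section III-C, we prove the cut test for large areas that meet at most three at a time. When they meet at most two at a time, the test is exact up to the additive error.
3. In Section III-D, we obtain plant-independent lower bounds on $b_{\mathcal A}$ for homogeneous rings and square tori of suitable sizes.
4. In Section IV, we construct NRF laws that approach the supremum with size-independent resources.

Section V gives examples and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Nomenclature and definitions

Constant matrices are real, $\|\cdot\|$ is the spectral norm, $\sigma_j$ is the $j$th largest singular value (zero if there are fewer than $j$), and $M^+$ is the pseudoinverse. Projections are orthogonal unless taken along a stated subspace. Elements of $\mathcal H_\infty$ are real on the real axis.

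A network is a system with a regular pencil,
$$E\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad w:=(u,y),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Each component of $x,u,y$ is attached to a node of a finite connected graph, and each equation to the node of the descriptor variable with the same index. A matrix has *range* $r$ if its entries vanish between nodes more than $r$ apart. We call (1) a *$\kappa$-network* if:

- **(A1)** Every node has degree at most $\kappa$ and carries at most $\kappa$ components of each of $x,u,y$. The matrices $E,A,B,C,D$ have range and norm at most $\kappa$, and $\|E^+\|\le\kappa$.
- **(A2)** There are $F,H$ of norm at most $\kappa$ such that $\mathbf S_F:=(sE-A-BF)^{-1}$ and $\mathbf S_H:=(sE-A-HC)^{-1}$ have norm at most $\kappa$ for $\operatorname{Re}s\ge0$.

No sparsity is asked of $F$ or $H$. Every strongly stabilizable and detectable network, in the sense of [1], is a $\kappa$-network for some $\kappa$.

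Suppose a matrix is assigned to each member of a family of networks. It is *almost local* if it is uniformly bounded and, for each $\varepsilon>0$, lies within $\varepsilon$ of a matrix whose range is bounded over the family. After complexification, the square almost local matrices form a unital $C^*$-subalgebra of the uniformly bounded ones. Almost locality is therefore preserved by uniformly bounded inverses, by continuous functions of symmetric matrices, and by Riesz projections with uniformly bounded resolvents. If the nonzero singular values are uniformly bounded below, it also passes to pseudoinverses, polar factors and the projections onto kernel and image.

### B. Stability margins and the high-frequency graph

Let $\mathbf W$ stack the normalized right coprime factors of (1), so that $\mathbf W$ is inner and its image is the plant's graph. A law $\mathbf Rw=0$, with $\mathbf R=[\mathbf Y\ \ {-\mathbf X}]\in\mathcal H_\infty^{m\times(m+p)}$, is *stabilizing* if $\mathbf{RW}$ is invertible in $\mathcal H_\infty$. Its *margin* is
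$$\|(\mathbf{RW})^{-1}\mathbf R\|_\infty^{-1}.$$
It then tolerates all coprime factor perturbations of smaller norm. The best centralized margin is given by $b_{\rm opt}^{-1}=\inf\{\|\mathbf R\|_\infty:\mathbf{RW}=I\}$, and this infimum is the same for rational and for general $\mathbf R$ [3].

Let $\mathbf Y^{\rm diag}$ be the diagonal part of $\mathbf Y$. If $\mathbf R$ is rational and $\mathbf Y(\infty)$ and $\mathbf Y^{\rm diag}(\infty)$ are invertible, the law has the NRF form [1], [2]
$$u=\mathbf\Phi u+\mathbf\Gamma y,\qquad \mathbf\Phi=I-(\mathbf Y^{\rm diag})^{-1}\mathbf Y,\qquad \mathbf\Gamma=(\mathbf Y^{\rm diag})^{-1}\mathbf X.\tag{2}$$

The *high-frequency graph* of (1) is
$$\mathcal W:=\{(u,Cx+Du):\ Ex=0,\ Ax+Bu\in\operatorname{Im}E\}.$$
We denote the projection onto it by $P_\infty$.

**Lemma II.1.** *Over the family of all $\kappa$-networks, $P_\infty$ is almost local and has rank $m$. There is an almost local isometry $\widetilde\Omega$ from $\mathbb R^{n+m}$ onto $\mathcal W\oplus\mathbb R^n$.*

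*Proof.* See the Appendix. ∎

### C. Two static indices

Let $M=[M_1\ \cdots\ M_N]$ have $\nu$ rows, and let the integers $k_i\ge0$ sum to $\nu$. Write $k(S)=\sum_{i\in S}k_i$ and define
$$b(M,k):=\max\sigma_\nu\big([M_1K_1\ \cdots\ M_NK_N]\big),\qquad \beta(M,k):=\min_{k(S)>0}\sigma_{k(S)}\big([M_i]_{i\in S}\big).$$
The maximum runs over contractions $K_i$ with $k_i$ columns. Restricting to the columns indexed by $S$ shows that $b\le\beta$. Both indices are $1$-Lipschitz in $M$. By the polar decomposition, they depend on $M$ only through the matrices $M_iM_i^\top$.

Let $P$ be a projection on $V_1\oplus\dots\oplus V_N$, and let $\Omega$ be an isometry onto its image. We write $b(P,k)$ and $\beta(P,k)$ for the indices of $M=\Omega^\top$.

A subspace is *split* if it has the form $\bigoplus Q_i$ with $Q_i\subset V_i$. It is *$\mu$-good* if $\|Pv\|\ge\mu\|v\|$ on it. When positive, $b(P,k)$ is the largest $\mu$ for which a split subspace with $\dim Q_i=k_i$ is $\mu$-good. Equivalently, $1/b(P,k)$ is the least norm of a projection onto $\operatorname{Im}P$ along a split subspace with codimensions $k_i$.

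**Remark II.1.** Add to each $V_i$ some coordinates on which $P$ acts as the identity, and raise $k_i$ by their number. This does not decrease $\beta$, since it only appends singular values equal to $1$.

It also does not increase $b$. Deleting the new coordinates is injective on any split complement of the enlarged image, and it produces a split complement of $\operatorname{Im}P$. The new oblique projection is a block of the old one.

## III. Theoretical Results

### A. Problem statement

Let $\mathcal A$ be a partition of the nodes into $N$ areas. Area $i$ has $m_i$ commands, and $V_i$ is the space of its components of $w$. Signals are available instantly inside an area and with delay between areas. Single-node areas are allowed.

To cover architectures beyond (2), we let the areas generate auxiliary signals $\tilde u$, such as controller states. A *delayed implementation* is a law $\mathbf R\,(w,\tilde u)=0$ with the following properties:

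- $\mathbf R\in\mathcal H_\infty$ has one row for each command and each auxiliary signal, located in the area of that signal.
- All entries between different areas belong to $e^{-\tau s}\mathcal H_\infty$, for some $\tau>0$.

Put $\widetilde{\mathbf W}=\operatorname{diag}(\mathbf W,I)$. The implementation is stabilizing if $\mathbf R\widetilde{\mathbf W}$ is invertible in $\mathcal H_\infty$. Its margin is the reciprocal of the norm of the $w$-to-$w$ block of $\widetilde{\mathbf W}(\mathbf R\widetilde{\mathbf W})^{-1}\mathbf R$.

We seek the best such margin. It will be expressed through the *area margin* and the *cut margin*,
$$b_{\mathcal A}:=b\big(P_\infty,(m_i)\big),\qquad \beta_{\mathcal A}:=\beta\big(P_\infty,(m_i)\big)=\min_{m(S)>0}\sigma_{m(S)}(P_\infty\chi_S).$$
Here $\chi_S$ selects the signals of a set $S$ of areas. Thus $\beta_{\mathcal A}$ is large when every group of areas can see as many high-frequency degrees of freedom as it has commands.

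### B. The limit imposed by delays

**Theorem III.1.** *For a $\kappa$-network and a partition $\mathcal A$, let $b_*:=\min\{b_{\rm opt},b_{\mathcal A}\}$. Then:*

**(a)** *Every stabilizing delayed implementation has margin at most $b_*$.*

**(b)** *For all $\kappa,\Delta,\eta>0$ there are $r,d,\bar\tau>0$ with the following property. If the areas have diameter at most $\Delta$ and $b_*>\eta$, then some NRF law (2) of range $r$, with rows of order at most $d$, has margin at least $b_*-\eta$. This holds for every choice of constant delays in $[0,\bar\tau]$ on its entries between different areas.*

*Proof.* See the Appendix. ∎

**Remark III.1.** Exchanging internal states, or knowing the delays, therefore gives no advantage over (2) in the limit of small delays. The separation into a nominal term and a high-frequency term parallels the strong $\mathcal H_\infty$ norm of a fixed closed loop in [5].

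### C. The cut test

It remains to evaluate $b_{\mathcal A}$, which is the value of a nonconvex problem coupling all the areas. The following is our main result.

**Theorem III.2.** *For all $\kappa,\eta>0$ there is an $L$ such that, for every $\kappa$-network and every partition $\mathcal A$:*

**(a)** *If each ball of radius $L$ meets at most three areas, then*
$$\beta_{\mathcal A}/18-\eta\ \le\ b_{\mathcal A}\ \le\ \beta_{\mathcal A}.$$

**(b)** *If each ball of radius $L$ meets at most two areas, then $\beta_{\mathcal A}-\eta\le b_{\mathcal A}\le\beta_{\mathcal A}$.*

*Proof.* See the Appendix. ∎

By [20], for every $L$ there is a $\Delta$ such that each planar graph has a partition into sets of diameter at most $\Delta$, with every ball of radius $L$ meeting at most three of them. Diameters are measured in the whole graph. For graphs of bounded treewidth, such as trees and rings, three can be replaced by two. Together with Theorems III.1 and III.2, this gives the next statement.

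**Corollary III.1.** *Fix $\kappa$ and $\eta$. Every planar $\kappa$-network has a partition, chosen from its graph alone, for which:*

- *no delayed implementation has a margin above $\min\{b_{\rm opt},\beta_{\mathcal A}\}$;*
- *a delay-tolerant NRF law reaches $\min\{b_{\rm opt},\beta_{\mathcal A}/18\}-2\eta$, whenever this number is positive.*

*The area diameter, range, order and delay tolerance depend only on $\kappa$ and $\eta$. On trees and rings, the factor $18$ can be omitted.*

The proof of Theorem III.2 rests on two lemmas. The first treats a few areas of arbitrary dimensions. Its point (a) is a block version of the maximal volume principle [19].

**Lemma III.1.** *Let $P$ be a projection on $V_1\oplus\dots\oplus V_N$. Then:*

**(a)** *Some $k$ satisfies $b(P,k)\ge(1+(N-1)^2)^{-1/2}$.*

**(b)** *If $N\le3$, every $k$ satisfies $b(P,k)\ge\beta(P,k)/10$.*

*Proof.* See the Appendix. ∎

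The second lemma breaks the network into independent pieces, each shared by at most three areas. Partition the columns of $\widetilde\Omega^\top$ by area.

**Lemma III.2.** *For all $\kappa,\eta>0$ there is an $L$ with the following property. Let $j\in\{2,3\}$, and let every ball of radius $L$ in a $\kappa$-network meet at most $j$ areas. Then there are mutually orthogonal projections $\Pi_t$ on $\mathbb R^{n+m}$, indexed by sets $t$ of at most $j$ areas and summing to $I$, and square matrices $M_i$ such that:*

**(a)** *$M_i$ commutes with each $\Pi_t$, $\Pi_tM_i=0$ for $i\notin t$, and $\sum_iM_iM_i^\top=I$.*

**(b)** *For every $k$, the indices $b$ and $\beta$ of $M$ differ by at most $\eta$ from those of $\widetilde\Omega^\top$.*

*Proof.* See the Appendix. ∎

**Remark III.2.** Lemma III.2 uses Lin's theorem on almost commuting matrices [14], in its real version [15] and in a projection form going back to Davidson [16]. Almost commuting matrices were applied to localization in [17]. The decomposition resembles the triangle states studied in many-body physics [18].

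### D. Homogeneous networks

A network on the ring $\mathbb Z_\ell$ or the torus $\mathbb Z_\ell^2$ is *homogeneous* if $E,A,B,C,D$ commute with the translations. Such networks always pass the cut test for suitable areas.

**Theorem III.3.** *For all $\kappa,\eta>0$ there is an integer $a$ such that the following holds whenever $\ell$ is a multiple of $2a$ and $\ell>24a$. Every homogeneous $\kappa$-network has a partition into areas of diameter at most $3a$ with*
$$b_{\mathcal A}\ge\tfrac1{\sqrt2}-\eta\ \ \text{on }\mathbb Z_\ell,\qquad b_{\mathcal A}\ge\tfrac1{\sqrt5}-\eta\ \ \text{on }\mathbb Z_\ell^2.$$
*The constant $1/\sqrt2$ cannot be improved.*

*Proof.* See the Appendix. ∎

For these networks, the loss caused by small delays can thus be made arbitrarily small whenever $b_{\rm opt}\le0.70$ on a ring, or $b_{\rm opt}\le0.44$ on a torus.

## IV. A Procedure for Delay-Tolerant NRF Laws

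### A. Localizing the centralized solution

The next result converts (1) into a state-space problem and shows that the controller of [3] is almost local. The locality argument follows the idea of solving Riccati equations inside an operator algebra [6], [13].

**Proposition IV.1.** *Let $\Omega$ be an isometry from $\mathbb R^m$ onto $\mathcal W$. Then:*

**(a)** *$\mathbf W$ can be chosen with $\mathbf W(\infty)=\Omega$.*

**(b)** *Let $\Omega$ be almost local over a family of $\kappa$-networks, and let $\varepsilon>0$. There are stable rational matrices $\mathbf R_c$ and a uniform constant $c$ such that, for $\operatorname{Re}s\ge0$,*
$$\mathbf R_c\mathbf W=I,\qquad\|\mathbf R_c\|_\infty\le b_{\rm opt}^{-1}+\varepsilon,\qquad\|\mathbf W(s)-\Omega\|+\|\mathbf R_c(s)-\Omega^\top\|\le\frac c{1+|s|}.$$
*The Taylor coefficients of $\mathbf R_c$ in $z=\frac{1-s}{1+s}$ are almost local and decay at a uniform geometric rate.*

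*Proof.* See the Appendix. ∎

### B. The procedure

*Step 1.* Choose a block-diagonal isometry $Q$, with $m_i$ columns in area $i$, whose image is $b_{\mathcal A}$-good.

*Step 2.* Put $U=(Q^\top P_\infty Q)^{1/2}$ and $\Omega=P_\infty QU^{-1}$. Obtain $\mathbf R_c$ from Proposition IV.1.

*Step 3.* Approximate $U\mathbf R_c$ in the $\mathcal H_\infty$ norm by a polynomial $\mathbf R_1$ in $z$, of degree at most $d-1$ and range $r\ge\Delta$. This is a convex problem.

*Step 4.* With $\lambda(s)=\omega/(s+\omega)$ and $\omega$ large, set
$$\mathbf R=\lambda\mathbf R_1+(1-\lambda)Q^\top+\theta\,[I\ \ 0].\tag{3}$$
Choose the small constant $\theta$ so that $\mathbf Y(\infty)$ and its diagonal are invertible, and form (2).

All entries of (3) between different areas are strictly proper.

## V. Examples

### A. A chain on which any delay destroys robustness

On a path with $\ell\ge2$ nodes, let $x_i=2x_{i-1}+u_i$ with $x_0=0$, and let $y=x_\ell$. Assumption (A2) holds uniformly in $\ell$, with $F=-I-A$ and $H=-e_1$. The plant is static, so $b_{\rm opt}=1$.

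Here $\mathcal W$ is the hyperplane with normal $h=(2^{\ell-1},\dots,2,1,-1)$. A static law whose kernel is spanned by a unit vector $v$ has margin $|h^\top v|/\|h\|$.

Consider the nearest-neighbor NRF law $u_i=-gu_{i+1}$, $u_\ell=-gy$. As $g\to\infty$, its margin tends to $2^{\ell-1}/\|h\|>0.8$. A split kernel, however, must lie in the sensor's area. Hence $b_{\mathcal A}\le2^{\Delta+2-\ell}$, and this bounds the margin of every delayed implementation.

### B. The ring of [1]

For the example in [1], $\mathcal W=\{u=(I-\Xi)y/4\}$, where $\Xi$ is the cyclic shift. In each Fourier mode, it is spanned by a vector $(t,1)$ with $|t|^2=\operatorname{Re}t/2$. All these vectors make the same angle $\vartheta=\frac12\arctan\frac12$ with $(\sin\vartheta,\cos\vartheta)$.

Single-node areas therefore give $b_{\mathcal A}\ge\cos\vartheta>0.973$ for every ring length. Sufficiently small delays lower the best margin of this network by less than $0.03$.

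### C. The cut test fails for arbitrary partitions

Take $N=2^q$ areas, indexed by $\xi\in\{\pm1\}^q$. Each has one command $u_\xi$ and measures the same vector $sN^{-1}\sum_\xi\xi u_\xi\in\mathbb R^q$.

Let $\mathcal L\subset\mathbb R^N$ be the span of the $q$ coordinate functions of $\xi$. Then $\mathcal W$ consists of the pairs $(u,y)$ with $u\perp\mathcal L$ and with $y$ equal in all areas.

Khintchine's inequality $\mathbb Ef^4\le3(\mathbb Ef^2)^2$ shows that a unit vector of $\mathcal L$ has squared norm at most $\sqrt{3|S|/N}$ on a set $S$. If $|S|\le N/5$, the commands of $S$ thus span a $1/\sqrt5$-good subspace.

If $|S|>N/5$, take the commands supported on $S$ and orthogonal to $\mathcal L$, together with the measurements supported and constant on $S$. They span a $1/\sqrt5$-good subspace of dimension at least $|S|$. Hence $\beta_{\mathcal A}\ge1/\sqrt5$.

On the other hand, a unit vector in one area has a projection of squared norm at most $1/N$ on the $q$-dimensional measurement part of $\mathcal W$. Summing over the areas gives $q\,b_{\mathcal A}^2\le1$. Thus $b_{\mathcal A}\to0$ as $q\to\infty$.

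## VI. Conclusion

Over links with small delays, the robustness of a descriptor network under linear time-invariant control is limited by its centralized margin and by one static problem. NRF laws approach this limit with size-independent resources when the areas are bounded. For large areas meeting at most three at a time, cuts evaluate the static problem up to a constant factor and a prescribed additive error.

We give no explicit value for $L$, make no claim on computational complexity, and do not expect the factor $18$ to be optimal. Four areas per ball, as needed for three-dimensional meshes, remain an open case.

## Appendix

**Proof of Lemma II.1.** Below, $c$ denotes constants depending only on $\kappa$. The identity $s\mathbf S_FE=I+\mathbf S_F(A+BF)$ and its analogues give
$$\|\mathbf S_FE\|,\ \|\mathbf S_HE\|,\ \|E\mathbf S_H\|\le c/(1+|s|),\qquad\operatorname{Re}s\ge0.\tag{4}$$
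Let $\Pi_E=EE^+$ and define
$$T=[E+(I-\Pi_E)A\quad(I-\Pi_E)B],\qquad\Theta(x,u)=(u,Cx+Du).$$
Both are almost local, and $\mathcal W=\Theta\operatorname{Ker}T$.

As $s\to+\infty$, the matrix $(\Pi_E/s-(I-\Pi_E))(sE-A-BF)$ tends to $T[I\ \ F^\top]^\top$. Its inverse is $\mathbf S_F(s\Pi_E-(I-\Pi_E))$, which has norm at most $c$ by (4). Hence $T$ has a right inverse of norm at most $c$, and $\dim\operatorname{Ker}T=m$.

Put $H_0=[B+HD\ \ {-H}]$. Every pair $(x,u)$ satisfies
$$x=\mathbf S_H(s)\big(sEx-Ax-Bu+H_0\Theta(x,u)\big).\tag{5}$$
On $\operatorname{Ker}T$ we have $Ex=0$ and $Ax+Bu\in\operatorname{Im}E$. Letting $s\to+\infty$ in (5) gives $\|x\|\le c\|\Theta(x,u)\|$. So $\Theta$ is uniformly bounded below on $\operatorname{Ker}T$.

The polar factors of $\Theta(I-T^+T)$ and of $T$ are therefore almost local. Their initial spaces are $\operatorname{Ker}T$ and its orthogonal complement, and their images are $\mathcal W$ and $\mathbb R^n$. The first yields $P_\infty$, and stacking the two yields $\widetilde\Omega$. ∎

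**Proof of Lemma III.1.** Let $\nu=\operatorname{rank}P$.

For point (a), maximize $|\det(Q^\top\Omega)|$ over orthonormal bases $Q$ of split subspaces of dimension $\nu$. The maximum is positive, since $\Omega$ has a nonzero maximal minor. So $\operatorname{Im}P$ is the graph of a map $Z$ from the maximizing subspace $\bigoplus Q_i$ to its orthogonal complement.

Take unit vectors $e\in Q_j$ and $f\in V_i\ominus Q_i$. Replacing $e$ by $f$ multiplies the determinant by $f^\top Ze$, so $\|Z_{ij}\|\le1$. If $i=j$, replacing $e$ by $e\cos\vartheta+f\sin\vartheta$ multiplies it by $\cos\vartheta+f^\top Ze\sin\vartheta$, so $Z_{ii}=0$. Thus $\|Z\|\le N-1$, which proves (a).

For point (b), let $\operatorname{rk}_\mu(\mathcal U)$ be the number of singular values of $P|_{\mathcal U}$ that are at least $\mu>0$. It is the largest dimension of a $\mu$-good subspace of $\mathcal U$. We use two extension rules, in which $\mathcal F$ is $\mu$-good and all sums are orthogonal.

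**(E1)** If $\operatorname{rk}_\mu(\mathcal F+\mathcal U)\ge\dim\mathcal F+j$, then some $j$-dimensional $\mathcal U'\subset\mathcal U$ makes $\mathcal F+\mathcal U'$ $\mu$-good.

Indeed, for $\mu'<\mu$ the form $\|Pv\|^2-\mu'^2\|v\|^2$ is positive definite on $\mathcal F$. Its Schur complement on $\mathcal U$ has at least $j$ positive eigenvalues. This proves the rule with $\mu'$ in the conclusion, and compactness lets $\mu'$ tend to $\mu$.

**(E2)** If $\operatorname{rk}_{\mu'}(\mathcal F+\mathcal U_1+\mathcal U_2)\ge\dim\mathcal F+j$, then some $\mathcal U_i'\subset\mathcal U_i$ of total dimension $j$ make $\mathcal F+\mathcal U_1'+\mathcal U_2'$ $(\mu\mu'/\sqrt2)$-good.

To see this, let $P'$ project onto $\operatorname{Im}P\cap\mathcal F^\perp$. By hypothesis, the projection onto $\mathcal F+\mathcal U_1+\mathcal U_2$ is bounded below by $\mu'$ on a subspace of $\operatorname{Im}P$ of dimension $\dim\mathcal F+j$. Intersecting that subspace with $\mathcal F^\perp$ shows that $P'|_{\mathcal U_1+\mathcal U_2}$ has $j$ singular values of at least $\mu'$.

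Apply (a), with $N=2$, to the span of the corresponding right singular vectors. We get $\mathcal U_1'+\mathcal U_2'$ on which $P'$ is bounded below by $\mu'/\sqrt2$. For unit vectors $f\in\mathcal F$ and $g\in\mathcal U_1'+\mathcal U_2'$, the parallelogram spanned by $Pf$ and $Pg$ has area at least $\|Pf\|\,\|P'g\|\ge\mu\mu'/\sqrt2$. Since $P$ is a contraction, its smaller singular value on $\operatorname{span}\{f,g\}$ is at least this area. This proves (E2).

We also need a duality. Write $\operatorname{rk}^\perp_\mu$ for the count associated with $I-P$, and $V_S=\bigoplus_{i\in S}V_i$. For $0<\mu\le1$, counting the eigenvalues of $P\chi_SP$ above $1-\mu^2$ in two ways gives
$$\dim V_S-\operatorname{rk}^\perp_\mu(V_S)=\nu-\operatorname{rk}_\mu(V_{S^c}).\tag{6}$$
Hence the cut conditions $\operatorname{rk}_\mu(V_S)\ge k(S)$ are preserved when $(P,k_i)$ is replaced by $(I-P,\dim V_i-k_i)$. Moreover, a subspace of dimension $\nu$ is $\mu$-good for $P$ exactly when its orthogonal complement is $\mu$-good for $I-P$.

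Now take $N=3$, adding zero spaces if necessary, and let $\beta=\beta(P,k)>0$. By (a), there is a $1/\sqrt5$-good split subspace $Q^0$ of dimension $\nu$. The three numbers $k_i-\dim Q_i^0$ sum to zero. By duality and relabeling, we may assume that $k_2\ge\dim Q_2^0$ and $k_3\ge\dim Q_3^0$. We proceed in four steps.

1. By (E2) and the cut $\{2,3\}$, enlarge $Q_2^0+Q_3^0$ to a $\beta/\sqrt{10}$-good subspace $Q_2^1+Q_3^1$ of dimension $k_2+k_3$. Relabel so that $\dim Q_2^1\le k_2$.
2. By (E1) and the cut $\{2\}$, enlarge $Q_2^1$ to a $\beta/\sqrt{10}$-good $Q_2\subset V_2$ of dimension $k_2$.
3. The space $V_1+Q_2+Q_3^0$ contains $Q^0$. By (E2) with $\mathcal F=Q_2$, there is a $\beta/10$-good subspace $Q_1'+Q_2+Q_3'$ of dimension $\nu$, with $Q_3'\subset Q_3^0$. In particular, $\dim Q_3'\le k_3$.
4. The space $Q_2+V_3$ contains $Q_2^1+Q_3^1$. By (E1), enlarge $Q_3'$ to $Q_3$ of dimension $k_3$, keeping $Q_2+Q_3$ $\beta/10$-good.

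The space $V_1+Q_2+Q_3$ contains the subspace found in step 3. A last use of (E1) gives $Q_1$ of dimension $k_1$ such that $Q_1+Q_2+Q_3$ is $\beta/10$-good. ∎

**Proof of Lemma III.2.** The theorem of [15] states that for each $\varepsilon'>0$ there is a $\delta>0$ with the following property. Two real symmetric contractions of any size, whose commutator has norm at most $\delta$, lie within $\varepsilon'$ of two commuting real symmetric matrices. We use this consequence:

**(L)** For each $\varepsilon>0$ there is a $\delta>0$ such that the following holds. Let $h=h^\top$ with $\|h\|\le2$, and let $0\preceq\varphi\preceq I$ be diagonal with $\|[h,\varphi]\|\le\delta$. Then some projection $\Pi$ with $\|[h,\Pi]\|\le\varepsilon$ fixes the coordinates where $\varphi=1$ and annihilates those where $\varphi=0$.

To derive (L), take commuting approximants $h',\varphi'$, and let $\Pi'$ be the spectral projection of $\varphi'$ for $(1/2,\infty)$. On the two prescribed coordinate subspaces, $\Pi'$ is within $2\varepsilon'$ of the required action. Overwrite the corresponding rows and columns, and take the spectral projection for $(1/2,\infty)$ again. The result is within $O(\varepsilon')$ of $\Pi'$, which commutes with $h'$.

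*Interior coordinates.* Fix $\varepsilon\le1/4$. By Lemma II.1, $\widetilde\Omega$ is within $\varepsilon$ of a matrix $\Omega_1$ whose range $\rho$ depends only on $\kappa$ and $\varepsilon$. Put $h_i=\Omega_1^\top\chi_i\Omega_1$ and $g=\sum_ih_i$, so that $\|g-I\|\le3\varepsilon$. Each $h_i$ has range $2\rho$ and vanishes on coordinates farther than $\rho$ from area $i$.

Let $\Pi_{\{i\}}$ select the coordinates whose $\rho$-ball meets only area $i$, and let $\Pi^\circ=I-\sum_i\Pi_{\{i\}}$. Since $h_i\Pi_{\{i\}}=g\Pi_{\{i\}}$, the matrix
$$\hat h_i:=\Pi_{\{i\}}+\Pi^\circ h_i\Pi^\circ$$
is within $6\varepsilon$ of $h_i$.

*Boundary coordinates.* Let $L>9\rho$. For a coordinate selected by $\Pi^\circ$, let $d_3$ be its distance to the third nearest area, or $\infty$ if there is none. This function is $1$-Lipschitz. For pairs $f$ and triples $t$ of areas, define the following sets of such coordinates:

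- $\mathcal X_f$: those with $d_3>3\rho$ whose $\rho$-ball meets exactly the areas of $f$;
- $\mathcal Y_t$: those with $d_3\le L-2\rho$ whose $L$-ball meets exactly the areas of $t$.

These sets cover the coordinates selected by $\Pi^\circ$. Distinct sets $\mathcal X_f$ are more than $2\rho$ apart, because $d_3>3\rho$ on them. Distinct sets $\mathcal Y_t$ are more than $2\rho$ apart, because no $L$-ball meets four areas.

Consider an overlap $\mathcal X_f\cap\mathcal Y_t$, with $f=\{i,i'\}$. On it, let $\varphi$ equal $0$ for $d_3\le5\rho$, equal $1$ for $d_3\ge L-4\rho$, and be affine in $d_3$ in between. Let $h$ be the compression of $\hat h_i$ to the overlap.

With respect to the level sets of $d_3$, the matrix $h$ has block diagonals of offset at most $2\rho$, each of norm at most $2$. Therefore
$$\|[h,\varphi]\|\le\frac{4\rho(2\rho+1)}{L-9\rho}.$$
For $L$ large, depending only on $\kappa$ and $\varepsilon$, (L) provides a projection $\Pi_{f,t}$ on the overlap. It commutes up to $O(\varepsilon)$ with the compression of $\hat h_{i'}$ too, since the two compressions sum to that of $g$. The compressions of all other $\hat h_l$ vanish.

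Writing $\mathbf 1$ for coordinate projections, define
$$\Pi_f=\mathbf 1_{\mathcal X_f\setminus\bigcup_t\mathcal Y_t}+\sum_t\Pi_{f,t},\qquad\Pi_t=\mathbf 1_{\mathcal Y_t}-\sum_f\Pi_{f,t}.$$
Together with the $\Pi_{\{i\}}$, these projections are mutually orthogonal and sum to $I$. Each annihilates $h_i$ unless its index set contains $i$. If $j=2$, no triple occurs. From now on, $t$ runs over all the index sets.

*Removing the couplings.* Let $\Sigma=\sum_t\pm\Pi_t$, with arbitrary signs. Take a nonzero entry of $\Pi^\circ h_i\Pi^\circ$ whose two coordinates do not lie in a common overlap. There are two cases:

- One coordinate has $d_3\le3\rho$. Then both have $d_3\le5\rho$, and both are fixed by the projection of the same triple.
- One coordinate has $d_3>L-2\rho$. Then both have $d_3>L-4\rho$, and both are fixed by the projection of the same pair.

Such entries commute with $\Sigma$. Hence $[\hat h_i,\Sigma]$ is block diagonal over the overlaps and has norm $O(\varepsilon)$, with an absolute constant. Averaging $\Sigma\hat h_i\Sigma$ over the signs shows that $h_i':=\sum_t\Pi_t\hat h_i\Pi_t$ satisfies $\|h_i'-h_i\|=O(\varepsilon)$. Also, $g':=\sum_ih_i'$ satisfies $\|g'-I\|\le3\varepsilon$.

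The matrices $M_i:=g'^{-1/2}h_i'^{1/2}$ satisfy (a).

For (b), the difference $D_i=h_i^{1/2}-h_i'^{1/2}$ has $\|D_i\|^2\le\|h_i-h_i'\|$, and its image lies in that of $\sum_{t\ni i}\Pi_t$. Since $|t|\le3$, we get $\sum_iD_iD_i^\top\preceq O(\varepsilon)I$. So $M$ is within $O(\sqrt\varepsilon)$ of $[h_1^{1/2}\ \cdots\ h_N^{1/2}]$. The latter has the same indices as $\Omega_1^\top$, which is within $\varepsilon$ of $\widetilde\Omega^\top$. Taking $\varepsilon$ small proves (b). ∎

**Proof of Theorem III.2.** The upper bounds were noted in Section II-C. Let $k_i$ be $m_i$ plus the number of descriptor variables in area $i$. Take $M$ from Lemma III.2, with $\eta/2$ in place of $\eta$, and put $\beta=\beta(M,k)$. By Remark II.1, it suffices to prove $b(M,k)\ge\beta/18$ in case (a) and $b(M,k)\ge\beta$ in case (b). We may assume $\beta>0$.

For point (a), let $\nu_t=\operatorname{rank}\Pi_t$. The restriction of $[M_i]_{i\in t}$ to $\operatorname{Im}\Pi_t$ is a coisometry. It therefore represents a projection $P_t$ of rank $\nu_t$, shared by the areas of $t$. Write $\operatorname{rk}^t_\mu(S)$ for its count on the areas in $S\cap t$. By the definition of $\beta$,
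$$k(S)\le\sum_t\operatorname{rk}^t_\beta(S)\qquad\text{for all }S.\tag{7}$$
Set $\alpha=\beta/\sqrt3$ and
$$\overline k_{ti}=\operatorname{rk}^t_\alpha(\{i\}),\qquad\underline k_{ti}=\nu_t-\operatorname{rk}^t_\alpha(\{i\}^c).$$
These numbers count the eigenvalues of $M_iM_i^\top$ on $\operatorname{Im}\Pi_t$ that are at least $\alpha^2$ and above $1-\alpha^2$, respectively. So $\underline k_{ti}\le\overline k_{ti}$, and both vanish for $i\notin t$.

A sum of at most three quadratic forms is below $\beta^2$ wherever each of them is below $\alpha^2$. Applying this to $P_t$, and to $I-P_t$ through (6), gives
$$\operatorname{rk}^t_\beta(S)\le\min\Big\{\sum_{i\in S}\overline k_{ti},\ \ \nu_t-\sum_{i\notin S}\underline k_{ti}\Big\}.\tag{8}$$

We now seek integers $k_{ti}\in[\underline k_{ti},\overline k_{ti}]$ with $\sum_ik_{ti}=\nu_t$ and $\sum_tk_{ti}=k_i$. The totals agree. By Hoffman's circulation theorem [21], such integers exist if, for all sets $S$ of areas and $\mathcal T$ of pieces,
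$$k(S)\le\sum_{t\in\mathcal T}\Big(\nu_t-\sum_{i\notin S}\underline k_{ti}\Big)+\sum_{t\notin\mathcal T}\sum_{i\in S}\overline k_{ti}.$$
This follows from (7) and (8).

Every nonempty proper subset of $t$ is a single area or the complement of one. The bounds on $k_{ti}$ thus give $\beta(P_t,(k_{ti})_i)\ge\alpha$. By Lemma III.1(b), $b(P_t,(k_{ti})_i)\ge\alpha/10$. Taking the direct sum of the maximizers yields $b(M,k)\ge\beta/(10\sqrt3)\ge\beta/18$.

For point (b), at most two of the matrices $M_iM_i^\top$ are nonzero on each piece, and they sum to the identity there. So all of them have a common orthonormal eigenbasis. Call the eigenvalue of $M_iM_i^\top$ on a basis vector its *weight* in area $i$. It suffices to assign to each area $i$ its own $k_i$ basis vectors, each of weight at least $\beta^2$.

If $\beta^2\le1/2$, a vector whose weights over $S$ sum to at least $\beta^2$ has weight at least $\beta^2$ in some area of $S$. The cut conditions then imply those of Hall's marriage theorem. If $\beta^2>1/2$, the cut $\{i\}$ supplies $k_i$ suitable vectors, and no vector is suitable for two areas. ∎

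**Proof of Theorem III.3.** Take $L$ from Lemma III.2 and an integer $a>2L$. On the ring, use arcs of length $a$. On the torus, use $2a\times a$ bricks, shifting each row by $a$ relative to the previous one. An $L$-ball then meets at most two arcs, or at most three bricks.

The translations preserving the partition permute the areas freely and transitively. A nontrivial one that stabilized the index set $t$ of a nonzero piece or overlap would have order $2$ or $3$. It would move every node by at least $\ell/3>8a$. This is impossible, since the union of the areas of $t$ has diameter below $7a$.

The matrix $\widetilde\Omega$ commutes with translations by construction, and so does $\Omega_1$ after averaging. Choose the projections $\Pi_{f,t}$ on orbit representatives and transport them. Do the same with the subspaces that Lemma III.1(a) provides in each piece.

We obtain $b(M,k)\ge1/\sqrt2$ on the ring and $b(M,k)\ge1/\sqrt5$ on the torus, for some $k$ with equal entries. These entries must be $(n+m)/N$. Lemma III.2(b) and Remark II.1 now give the bounds.

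For sharpness, take $x_i=u_i$ and $y_{i+1}=x_i$. If an area $S$ is not the whole ring, fewer than $m(S)$ singular values of $P_\infty\chi_S$ equal $1$. The others are $1/\sqrt2$ or $0$, so $b_{\mathcal A}\le\beta_{\mathcal A}\le1/\sqrt2$. ∎

**Proof of Proposition IV.1.** We keep the notation of the proof of Lemma II.1. Operators on $\operatorname{Im}E$ are extended by zero when their locality is discussed.

*A state-space model.* For $\xi\in\operatorname{Im}E$, the equation $T(x,u)=\xi$ states that $Ex=\xi$ and $Ax+Bu\in\operatorname{Im}E$. Its solutions are $(x,u)=J_1\xi+J_2v$, with $v=\Omega^\top w$ free and
$$J_2=\big(\Theta(I-T^+T)\big)^+\Omega,\qquad J_1=(I-J_2\Omega^\top\Theta)T^+.$$
So (1) becomes
$$\dot\xi=A_0\xi+B_0v,\qquad w=C_0\xi+\Omega v,\qquad\Omega^\top C_0=0,$$
where $A_0=[A\ B]J_1$, $B_0=[A\ B]J_2$ and $C_0=\Theta J_1$. These matrices are uniformly bounded, and they are almost local if $\Omega$ is.

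Substituting $x=\mathbf S_F\xi_0$ and $u=Fx$, for $\xi_0\in\operatorname{Im}E$, gives the first identity below. Multiplying (5) by $E$, with $(x,u)=J_1\xi$, gives the second:
$$(sI-A_0)\mathbf\Psi_1-B_0\mathbf\Psi_2=I,\qquad\mathbf\Psi_3(sI-A_0)+\mathbf\Psi_4C_0=I.\tag{9}$$
Here $\mathbf\Psi_1=E\mathbf S_F\Pi_E$, $\mathbf\Psi_2=\Omega^\top\Theta[I\ \ F^\top]^\top\mathbf S_F\Pi_E$, $\mathbf\Psi_3=E\mathbf S_H\Pi_E$ and $\mathbf\Psi_4=E\mathbf S_HH_0$. By (4), all four are bounded by $c/(1+|s|)$.

The model is therefore stabilizable and detectable. Let $X,Z\succeq0$ be the stabilizing solutions of
$$A_0^\top X+XA_0-XB_0B_0^\top X+C_0^\top C_0=0,\qquad A_0Z+ZA_0^\top-ZC_0^\top C_0Z+B_0B_0^\top=0.$$
They are optimal quadratic costs, and (9) supplies trajectories of uniformly bounded cost for both problems. Hence $X$ and $Z$ are uniformly bounded.

With $A_X=A_0-B_0B_0^\top X$, the results of [3], [22] give the normalized factorization and the optimal margin:
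$$\mathbf W=\Omega+(C_0-\Omega B_0^\top X)(sI-A_X)^{-1}B_0,\qquad b_{\rm opt}^{-2}=1+\lambda_{\max}(ZX).$$
They are applied to $C_0(sI-A_0)^{-1}B_0$, whose graph differs from that of (1) by a constant orthogonal change of coordinates. This proves (a).

*Uniform stability.* Let $K$ and $Y\succeq0$ be uniformly bounded, and suppose that $A_K=A_0+B_0K$ satisfies
$$A_K^\top Y+YA_K+K^\top K+C_0^\top C_0\preceq0.\tag{10}$$
Along $\dot\xi=A_K\xi$, the signals $K\xi$ and $C_0\xi$ have $L^2$ norm at most $c\|\xi(0)\|$. By the second identity in (9), so does $\xi$. Since $A_K$ is bounded, the resulting Lyapunov function shows that $e^{A_Kt}$ decays at a uniform exponential rate.

The dual statement follows from the first identity in (9). In particular, $A_X$ and $A_0-ZC_0^\top C_0$ are uniformly stable.

*Locality of $X$ and $Z$.* The Hamiltonian matrix of the first Riccati equation is almost local. A uniformly well-conditioned similarity makes it block triangular, with diagonal blocks $A_X$ and $-A_X^\top$. Its Riesz projection for the left half-plane is thus almost local. So is the orthogonal projection onto its image, which is the graph of $X$.

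The first block column of the latter projection consists of $(I+X^2)^{-1}$ and $X(I+X^2)^{-1}$. Hence $X$ is almost local, and by duality so is $Z$.

*The controller.* Put $\gamma=b_{\rm opt}^{-1}+\varepsilon$, $g=\gamma^2-1$ and
$$Z_\gamma=\gamma^2Z^{1/2}(gI-Z^{1/2}XZ^{1/2})^{-1}Z^{1/2},\qquad A_\gamma=A_0-Z_\gamma C_0^\top C_0.$$
The inverse has norm at most $\varepsilon^{-2}$, so both matrices are almost local. The central controller of [3], in observer form, is
$$\mathbf R_c=\Omega^\top+B_0^\top X(sI-A_\gamma)^{-1}(B_0\Omega^\top+Z_\gamma C_0^\top),$$
and substitution gives $\mathbf R_c\mathbf W=I$. We also have
$$A_\gamma Z_\gamma+Z_\gamma A_\gamma^\top+B_0B_0^\top+Z_\gamma C_0^\top C_0Z_\gamma+g^{-1}(I+Z_\gamma X)B_0B_0^\top(I+XZ_\gamma)=0.$$
To verify this, multiply by $gI-ZX$ on the left and by its transpose on the right, and use the two Riccati equations.

The dual of (10) now makes $A_\gamma$ uniformly stable, and the bounded real lemma gives $\|\mathbf R_c\|_\infty\le\gamma$. Uniform stability also yields the bound $c/(1+|s|)$. Finally,
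$$(sI-A_\gamma)^{-1}=(1+z)\big(I-A_\gamma-z(I+A_\gamma)\big)^{-1}.$$
The last inverse is uniformly bounded for $|z|\le1$, and hence on a fixed larger disc. Its Taylor coefficients are products of almost local matrices, which completes (b). ∎

**Proof of Theorem III.1.** For point (a), let the margin be $\mu$. The block defining it has the form $\mathbf W\mathbf R'$ with $\mathbf R'\mathbf W=I$, so $\mu\le b_{\rm opt}$.

Along some real sequence $s\to+\infty$, $\mathbf R(s)$ converges. Its limit $R_\infty$ is block diagonal by areas, because of the delays. Since $(\mathbf R\widetilde{\mathbf W})^{-1}$ is bounded, $R_\infty\widetilde{\mathbf W}(\infty)$ is invertible.

So $\operatorname{Ker}R_\infty$ is a split complement of $\operatorname{Im}\widetilde{\mathbf W}(\infty)$. Use Proposition IV.1(a), and delete the auxiliary coordinates as in Remark II.1. We obtain a split complement of $\mathcal W$ with codimensions $m_i$, and the projection along it has norm at most $1/\mu$. Hence $\mu\le b_{\mathcal A}$.

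For point (b), apply Section IV-B to the family of all networks and partitions that satisfy the hypotheses, with $\varepsilon=\eta/5$. The matrix $Q$ has range at most $\Delta$, and $\|U^{-1}\|=1/b_{\mathcal A}\le1/\eta$. So $U$ and $\Omega$ are almost local, and Proposition IV.1(b) applies.

Put $\mathbf R_0=\lambda U\mathbf R_c+(1-\lambda)Q^\top$. Since $Q^\top\Omega=U$,
$$U^{-1}\mathbf R_0\mathbf W-I=(1-\lambda)U^{-1}Q^\top(\mathbf W-\Omega)=O(\omega^{-1}).$$
Write $U^{-1}Q^\top=\Omega^\top+G$, where $G\Omega=0$. For $|s|\le\sqrt\omega$, we have $U^{-1}\mathbf R_0=\mathbf R_c+O(\omega^{-1/2})$. For $|s|\ge\sqrt\omega$, we have
$$U^{-1}\mathbf R_0=\Omega^\top+(1-\lambda)G+O(\omega^{-1/2}).$$
Since $|1-\lambda|\le1$, the main term here has squared norm at most $1+\|G\|^2=b_{\mathcal A}^{-2}$. One value of $\omega$ therefore ensures, over the whole family, that
$$\|U^{-1}\mathbf R_0\mathbf W-I\|_\infty\le\varepsilon,\qquad\|U^{-1}\mathbf R_0\|_\infty\le b_*^{-1}+2\varepsilon.$$

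By Proposition IV.1(b), uniform values of $r$ and $d$ give $\|\mathbf R-\mathbf R_0\|_\infty\le\varepsilon\eta/2$ in (3). All but finitely many values of $\theta$ are admissible in Step 4. The rows of (3) have a common denominator of degree $d$, so the rows of (2) have order at most $d$.

Let $\mathbf R_\tau$ be (3) with the delays inserted. In the right half-plane, $|\lambda(s)(e^{-\tau s}-1)|\le\omega\tau$. Each entry of $\mathbf R_\tau-\mathbf R$ is thus bounded by $\omega\bar\tau\|\mathbf R_1\|_\infty$. By (A1), the number of nonzero entries per row and column is bounded in terms of $\kappa$ and $r$. A uniform $\bar\tau$ hence gives $\|\mathbf R_\tau-\mathbf R_0\|_\infty\le\varepsilon\eta$.

It follows that $\|U^{-1}\mathbf R_\tau\mathbf W-I\|_\infty\le2\varepsilon<1$. So $\mathbf R_\tau$ is stabilizing, with margin at least
$$\frac{1-2\varepsilon}{b_*^{-1}+3\varepsilon}\ge b_*-5\varepsilon=b_*-\eta.\qquad∎$$
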